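\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Symbols of variable size: a spectral analysis of variable-degree DG approximations of the incompressible Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
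\maketitle

\begin{abstract}
The Generalized Locally Toeplitz theory describes the spectra of Galerkin matrices when the polynomial degree, and with it the size of the symbol, is fixed. We construct a symbol calculus for degrees that change from cell to cell and from field to field, with no regularity imposed on their pattern. We assume that the average number of unknowns per cell tends to infinity and that the anisotropy of the degrees is bounded on average. The cells are boundedly distorted affine copies of finitely many Lipschitz domains with piecewise algebraic boundary, overlapping cells have comparable sizes, and the bases are $L^2$-orthonormal. Each field then occupies a region of phase space, and the symbol at a point is the principal submatrix of the differential symbol indexed by the fields present there. The calculus is closed under sums, products, adjoints and nondegenerate inversion.

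We deduce the eigenvalue distributions of the semi-implicit Navier--Stokes matrix and of its Schur complement in two and three dimensions, on staggered or collocated meshes whose finest resolution is comparable to the mean one. We also treat straight pipes with an irregular profile of high transversal degrees. Finally, we find the exact range of reliable Dirichlet eigenvalues for high total degrees on a fixed mesh of convex cells.
\end{abstract}

\noindent\textbf{MSC (2020)} 15B05, 15A18, 65N30, 65F08, 32U35

\noindent\textbf{Keywords} Discontinuous Galerkin, variable degree, spectral symbol, Schur complement, extremal function

\section{Introduction}

High order methods for incompressible flows obtain much of their accuracy from the polynomial degree rather than from the grid. An extreme case is the flow in a pipe, where the cross-section may be left unmeshed and resolved by the degree alone. We consider the equations
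\begin{equation}\label{eq:NS}
\rho\big(\partial_t\mathbf u+\nabla\cdot(\mathbf u\otimes\mathbf u)\big)+\nabla p-\nabla\cdot(\mu\nabla\mathbf u)=0,\qquad \nabla\cdot\mathbf u=0 .
\end{equation}
A Discontinuous Galerkin (DG) discretization with explicit convection requires the solution of a large saddle point system at every step, and the choice of a solver is guided by its spectrum.

For a fixed degree, the spectrum is described by the theory of Generalized Locally Toeplitz (GLT) sequences \cite{Tilli,GS,BGS}, which was applied to staggered DG methods on Cartesian grids in \cite{DFF}. Mazza, Semplice, Serra-Capizzano and Travaglia \cite{MSST} used it for a staggered DG model of pipe flow, and computed the symbols of the blocks, of the Schur complement and of the whole matrix. In their conclusions they single out variable degrees as the main obstacle to an analysis of general two- and three-dimensional problems. Indeed, a GLT symbol takes values in $\C^{s\times s}$ with $s$ determined by the degree, so no symbol is available when the degree grows or varies irregularly along the mesh. The later extensions to rectangular symbols \cite{BGMS} and to block structures of unequal sizes \cite{FAS} also keep the size of the symbols fixed.

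In this work we solve the problem in the regime where the average number of unknowns per cell diverges, under the assumptions \textbf{A1}--\textbf{A3} of \S\ref{sec:discr}. Each scalar field $i$ has its own mesh and its own degrees, and we attach to it a set $\Gamma^i\subset\R^d\times\R^d$ of positions and frequencies. Let $a_n(x,\xi)$ be the scaled matrix symbol of a Hermitian differential system, and let $A_n$ be its Galerkin matrix, of size $d_n$, in an orthonormal basis. Theorem~\ref{th:main} gives, for every $F\in C_c(\R)$,
\begin{equation}\label{eq:intro}
\sum_jF(\lambda_j(A_n))=\frac1{(2\pi)^d}\int\tr F\Big(\big[a_n(x,\xi)_{ii'}\big]_{i,i':\ (x,\xi)\in\Gamma^i\cap\Gamma^{i'}}\Big)\dd x\dd\xi+o(d_n).
\end{equation}
The size of the symbol is thus a function on phase space, and it may be unbounded in $n$. Products and nondegenerate inverses are computed pointwise on these submatrices. This gives access to Schur complements and preconditioned matrices, also when velocity and pressure live on different meshes. Cells that are neither boxes nor simplices are allowed, as is needed for the dual cells of unstructured staggered methods \cite{TD} and for general cross-sections.

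Some special cases and ingredients are known. On an interval, a polynomial spectral method resolves a fraction $2/\pi$ of the eigenvalues \cite{WT}, and the square is discussed in \cite{Zh}. The sets $\Gamma^i$ are built from the Baran metric \cite{Baran}, whose dual ball was related to the equilibrium measure of a convex body in \cite{BT,BLMR}. The closest work on the approximation side is that of Huang \cite{Hu}, who proves a local Paley--Wiener limit for polynomials of given total degree; see \cite{KL} for earlier cases. Our Proposition~\ref{pr:packets} is a wave packet form of this phenomenon, and we claim no priority for it in the case of total degree. We prove it in full because we need anisotropic degrees. The new results are the calculus for coupled fields with cell-dependent degrees and its consequences.

In \S\ref{sec:discr} we describe the discretizations, and in \S\ref{sec:prelim} we collect the tools on matrix-sequences and on a single cell. The calculus is built in \S\ref{sec:tools} and applied in \S\ref{sec:spectr}. Its limits are discussed in \S\ref{sec:concl}.

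\section{Discretization}\label{sec:discr}

\paragraph{Cells and degrees}
A \emph{cell} is a bounded Lipschitz domain $K\subset\R^d$ whose boundary lies in the zero set of a nonzero polynomial. Lipschitz polytopes, ellipses and annuli are examples.

A \emph{degree set} is a compact convex set $P\subset[0,\infty)^d$ with nonempty interior such that $0\le\alpha'\le\alpha\in P$, componentwise, implies $\alpha'\in P$. We put $\PP_P=\operatorname{span}\{x^\alpha:\alpha\in P\cap\mathbb Z^d\}$. Boxes give tensor degrees, and multiples of $P_{\rm tot}=\{\alpha\ge0:\sum_l\alpha_l\le1\}$ give total degrees. The \emph{degree} of $P$ is the least $m\ge1$ with $P\subset[0,m]^d$. Counting unit cubes, we find
\begin{equation}\label{eq:dim}
|P|\le\dim\PP_P\le|P|+d(m+1)^{d-1}.
\end{equation}
Let $b\neq0$ be a polynomial of degree $\gamma$ that vanishes on $\partial K$, and let $\mathbf 1=(1,\dots,1)$. Then
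\begin{equation}\label{eq:bubble}
Z_j=b^j\operatorname{span}\{x^\alpha:\alpha\ge0,\ \alpha+j\gamma\mathbf 1\in P\}\subset\PP_P,\qquad \operatorname{codim}Z_j\le dj\gamma(m+1)^{d-1},
\end{equation}
because the codimension is the number of exponents in $P$ with an entry below $j\gamma$.

\paragraph{Fields}
For each $n$ we have $s_n$ scalar fields, where $s_n$ need not be bounded. Field $i$ has a finite mesh of pairwise disjoint cells $K=\Phi_K(\widehat K)$, with $\Phi_K$ affine and $h_K=\diam K$. Each cell carries a degree set $P_K$ of degree $m_K$. The space $X^i$ consists of the functions that belong to $\PP_{P_K}\circ\Phi_K^{-1}$ on each of these cells and vanish elsewhere. We set
\[
X_n=\bigoplus_iX^i\subset L^2(\R^d;\C^{s_n}),\qquad d_n=\dim X_n .
\]
Sums over $K$ run over the cells of all the fields, and $c_n$ is the total number of these cells. We assume the following, with $C_0$ independent of $n$.
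\begin{itemize}
\item[\textbf{A1}] The cells $\widehat K$ belong to a fixed finite list, $\|\Phi_K'\|\,\|(\Phi_K')^{-1}\|\le C_0$, and $h_K\le C_0$. If $K\cap K'\ne\emptyset$, then $h_K\le C_0h_{K'}$.
\item[\textbf{A2}] $\sum_Km_K^d\le C_0d_n$.
\item[\textbf{A3}] $c_n=o(d_n)$.
\end{itemize}
Assumption \textbf{A2} is automatic for total degrees and for tensor degrees with bounded ratios. No relation is imposed between the degrees of different cells. By H\"older's inequality,
\begin{equation}\label{eq:faces}
\sum_Km_K^{d-1}\le c_n^{1/d}(C_0d_n)^{1-1/d}=o(d_n).
\end{equation}

\paragraph{Galerkin matrices}
Choose scaling factors $k_K\ge m_K/(C_0h_K)$; in the applications they are all equal. Let $D_0$ be the identity, and let $D_l=-\ii k_K^{-1}\partial_l$ cell by cell, for $1\le l\le d$. These operators map $X_n$ into itself. We consider the forms
\begin{equation}\label{eq:form}
\sum_{l,l'=0}^d\int(D_lv)^*\,a_n^{ll'}(x)\,D_{l'}u\dd x+r_n(u,v),\qquad u,v\in Y_n .
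\end{equation}
The coefficients $a_n^{ll'}:\R^d\to\C^{s_n\times s_n}$ are uniformly bounded and uniformly equicontinuous in the spectral norm. To describe $Y_n$ and $r_n$, let $X_n^0\subset X_n$ consist of the functions whose polynomial pieces vanish, with their gradients, on the boundaries of their cells. Then $Y_n$ is any space with $X_n^0\subset Y_n\subset X_n$, and $r_n$ is any form that vanishes on $X_n^0\times X_n^0$. This covers no-slip conditions, continuity constraints, numerical fluxes and jump penalties of any size. By \eqref{eq:bubble} with $j=2$ and \eqref{eq:faces}, all of these are corrections of rank $o(d_n)$.

All matrices are written in $L^2$-orthonormal bases. In another basis, our statements concern the eigenvalues relative to the mass matrix. We identify a matrix with the corresponding finite rank operator on $L^2(\R^d;\C^{s_n})$, extended by zero.

\section{Preliminaries}\label{sec:prelim}

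We first extend two notions of the GLT theory to symbols that depend on $n$. We then define the phase domain of a cell and relate it to its polynomials.

\subsection{Zero-distributed and sparsely unbounded sequences}

We write $w=(x,\xi)\in\R^{2d}$ and $\dd w=(2\pi)^{-d}\dd x\dd\xi$, while $|\cdot|$ denotes Lebesgue measure. A \emph{symbol} is a measurable function $\kappa:\R^{2d}\to\C^{s_n\times s_n}$. For an operator $A$ and $t\ge0$, let $\nu(A,t)$ be the number of singular values larger than $t$. For a symbol, let $\nu(\kappa,t)=\int\nu(\kappa(w),t)\dd w$. In both cases we call $\nu(\cdot,0)$ the rank, and the minimax principle gives
\begin{equation}\label{eq:weyl}
\nu(X+Y,s+t)\le\nu(X,s)+\nu(Y,t),\qquad \nu(XY,st)\le\nu(X,s)+\nu(Y,t).
\end{equation}

\begin{definition}
A sequence $\{U_n\}_n$ of operators or of symbols is \emph{zero-distributed} if $\nu(U_n,t)=o(d_n)$ for every $t>0$. It is \emph{sparsely unbounded} (s.u.) if
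\[
\nu(U_n,0)=O(d_n)\qquad\text{and}\qquad\lim_{t\to\infty}\limsup_n\nu(U_n,t)/d_n=0 .
\]
We write $U_n\approx U_n'$ if the difference is zero-distributed.
\end{definition}

By \eqref{eq:weyl}, the s.u.\ sequences form a $*$-algebra. Moreover, the relation $\approx$ is preserved under multiplication by an s.u.\ or uniformly bounded sequence.

For Hermitian matrices $X,Y$, and for $F\in C^1(\R)$ with $F'$ compactly supported, we have
\begin{equation}\label{eq:trace}
|\tr F(X)-\tr F(Y)|\le\|F'\|_{L^1}\,\nu(X-Y,t)+t\,\|F'\|_{L^\infty}\,\nu(X-Y,0).
\end{equation}
To see this, split $X-Y$ spectrally at modulus $t$. Then apply interlacing to the large part and Lidskii's inequality to the small part \cite[Chapter III]{Bh}.

\subsection{The phase domain of a cell}

Fix a cell $K$ and a degree set $P$. For $z=x+\ii y\in\C^d$ put
\[
H(z)=\max_{\alpha\in P}\sum_l\alpha_l\log^+|z_l| .
\]
This function is Lipschitz, and $c\max_l\log^+|z_l|\le H(z)\le C\log^+|z|$. Let $\mathcal L$ be the class of plurisubharmonic (psh) functions $u$ on $\C^d$ such that $u-H$ is bounded above and $u\le0$ on $\overline K$. The extremal function is $V=\sup_{u\in\mathcal L}u$; see \cite{BL}.

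We will use the Green function $J(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ of $\C\setminus[-1,1]$. It satisfies
\[
\operatorname{arsinh}|\operatorname{Im}\zeta|\le J(\zeta)\le C\dist(\zeta,[-1,1])^{1/2},\qquad J(s+\ii t)\le\frac{|t|}{\sqrt{1-s^2}}\quad(|s|<1),
\]
and the last bound is asymptotically exact as $t\to0$.

\begin{lemma}\label{le:V}
\begin{itemize}
\item[(a)] $V$ is psh and H\"older continuous with exponent $1/2$. It vanishes on $\overline K$, and $0\le V\le H+C$.
\item[(b)] For $m\ge1$ and $q\in\PP_{mP}$, we have $|q|\le Cm^d\|q\|_{L^2(K)}e^{mV}$ on $\C^d$.
\item[(c)] The limit $\delta(x,y)=\lim_{t\downarrow0}V(x+\ii ty)/t$ exists locally uniformly on $K\times\R^d$. It is continuous, and it is a norm in $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $T$ be an invertible real affine map with $T([-1,1]^d)\subset\overline K$. The maximum principle, applied in one variable at a time, gives
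\begin{equation}\label{eq:box}
u(Tz)\le C\sum_lJ(z_l)\qquad(u\in\mathcal L).
\end{equation}
By the cone property, every point of $\overline K$ lies in such a parallelepiped with $\|(T')^{-1}\|\le C$. Hence $u(x+\tau)\le C|\tau|^{1/2}$ for $x\in\overline K$ and $\tau\in\C^d$, and so $u(\cdot+\tau)-C|\tau|^{1/2}\in\mathcal L$. Thus $V$ is H\"older continuous, and therefore psh. Since $0\in\mathcal L$, we have $V\ge0$, with equality on $\overline K$.

For $u\in\mathcal L$, the maximum $M(t)$ of $u$ on the polydisc with radii $e^{t_l}$ is convex in $t$. For $t\in[0,\infty)^d$ and $s\geq0$ we have $M(st)\le s\max_{\alpha\in P}\alpha\cdot t+C_u$. Convexity gives $M(t)\le M(0)+\max_{\alpha\in P}\alpha\cdot t$. Since $M(0)$ is bounded independently of $u$, we get $V\le H+C$.

(b) The function $m^{-1}\log(|q|/\|q\|_{L^\infty(K)})$ belongs to $\mathcal L$. A Legendre expansion on the above parallelepipeds gives $\|q\|_{L^\infty(K)}\le Cm^d\|q\|_{L^2(K)}$.

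(c) For small $c$ and large $R$, the functions $cJ(z_l/R)$ belong to $\mathcal L$. Hence $V\ge c_1|y|$ on bounded sets. By \eqref{eq:box}, $V\le C|y|$ when $x$ stays in a compact subset of $K$.

We next compare nearby values of $x$, by a variant of Walsh's translation argument \cite{Wa}. Let $x_0\in K$ with $\dist(x_0,\partial K)\ge2r$, and consider the pluriharmonic function
\[
\phi(z)=\frac{c_1}{2r}\big(|y|^2-|x-x_0|^2\big).
\]
On the sphere $|z-x_0|=r$ we have $\phi\le c_1|y|-c_1r/2\le V-c_1r/2$. Take a small $\tau\in\R^d\setminus\{0\}$ and $\eta=C_r|\tau|^{1/2}<1$, with $C_r$ large enough. By (a),
\[
u=(1-\eta)V(\cdot+\tau)+\eta\phi<V\quad\text{on the sphere}.
\]
Also $u\le0$ at the real points of the ball. Therefore the function equal to $\max(u,V)$ in the ball, and to $V$ outside it, belongs to $\mathcal L$. It follows that $u\le V$ in the ball. In particular, $(1-\eta)V(x_0+\tau+\ii y)\le V(x_0+\ii y)$ for $|y|<r$. Consequently
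\begin{equation}\label{eq:equi}
|V(x+\ii y)-V(x'+\ii y)|\le C|x-x'|^{1/2}|y|
\end{equation}
for $x,x'$ in a compact subset of $K$ and for small $y$.

Let $\chi\ge0$ be smooth, of integral one, and supported in a ball of radius $\varepsilon$ inside $K$. Put $f(y)=\int\chi(x)V(x+\ii y)\dd x$. For every real unit vector $e$, plurisubharmonicity gives $(e\cdot\nabla_x)^2V+(e\cdot\nabla_y)^2V\ge0$ in the sense of distributions. Moving the $x$-derivatives onto $\chi$, we see that $f+C_\chi|y|^2$ is convex near $0$. As $f(0)=0$, the quotient $f(ty)/t$ converges locally uniformly to a sublinear function.

By \eqref{eq:equi}, this quotient is within $C\varepsilon^{1/2}|y|$ of $V(x+\ii ty)/t$ for all $x$ in the ball. Since $\varepsilon$ is arbitrary, the limit $\delta$ exists locally uniformly and is sublinear in $y$. It is even because $V(\bar z)=V(z)$, and $\delta(x,y)\ge c_1|y|$.
\end{proof}

\begin{definition}
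The \emph{phase domain} of $(K,P)$ is the open set
\[
\Gamma(K,P)=\{(x,\xi)\in K\times\R^d:\ \xi\cdot y<\delta(x,y)\ \text{for all }y\ne0\}.
\]
For a mesh cell we put $\Gamma_K=\{(\Phi_Kx,(\Phi_K')^{-T}\xi):(x,\xi)\in\Gamma(\widehat K,P_K)\}$. The set $\Gamma^i$ is the union of the $\Gamma_K$ over the cells of field $i$.
\end{definition}

The domain increases with $P$. Replacing $P$ by $tP$ dilates it by the factor $t$ in $\xi$.

\begin{remark}\label{re:explicit}
The metric $\delta$ is explicit for the usual cells. For $K=(-1,1)^d$ and any $P$, \cite[Proposition 2.4]{BL} gives
\[
\delta(x,y)=\max_{\alpha\in P}\sum_l\alpha_l|y_l|(1-x_l^2)^{-1/2}.
\]
For $P=P_{\rm tot}$ and $K$ convex, $1/\delta(x,y)$ is the largest $t$ such that an ellipse $x-a+a\cos\theta+ty\sin\theta$ lies in $\overline K$ for some $a\in\R^d$ \cite[Theorem 4.1]{BLMR}. For the unit ball, the resulting phase domain is given by $|\xi|^2-(x\cdot\xi)^2<1$.
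\end{remark}

\subsection{Polynomials and wave packets}

The next lemma discards the polynomials that concentrate near the boundary.

\begin{lemma}\label{le:layer}
Given a cell $K$ and $\varepsilon>0$, there are $\eta,C,m_0>0$ with the following property. For every degree set $P$ of degree $m\ge m_0$, there is a subspace $Z\subset\PP_P$ of codimension at most $\varepsilon m^d$ such that every $q\in Z$ with $\|q\|_{L^2(K)}=1$ satisfies
\[
|q(z)|\le e^{-m}\quad\text{if }z\in\C^d,\ \dist(z,\partial K)\le\eta,\qquad\qquad\|\nabla q\|_{L^2(K)}\le Cm .
\]
\end{lemma}

\begin{proof}
Normalize $b$ so that $|b|\ge1$ on some cube $Q\subset K$. Take $Z=Z_j$ in \eqref{eq:bubble}, with $j=\lceil\varepsilon'm\rceil$ and $\varepsilon'$ small enough for the bound on the codimension. If $q=b^jq_1$, then $\|q_1\|_{L^2(Q)}\le1$. A Legendre expansion on $Q$ gives $|q_1|\le C_1^m$ within distance one of $K$ in $\C^d$. Within distance $\eta$ of $\partial K$ we have $|b|\le C_2\eta$. The first bound follows once $(C_2\eta)^{\varepsilon'}C_1\le e^{-1}$.

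Cauchy's estimates now bound $\nabla q$ within distance $\eta/2$ of $\partial K$. The rest of $K$ is covered by finitely many cubes whose doubles lie in $K$. On these we use, in each variable, the Legendre inequality $\int_{-1}^1(1-t^2)|q'|^2\le m(m+1)\int_{-1}^1|q|^2$.
\end{proof}

For real $m\ge1$ and $w=(a,\xi)$, consider the Gaussian packet
\[
g_w=(m/\pi)^{d/4}f_w,\qquad f_w(z)=\exp\Big(\ii m\,\xi\cdot(z-a)-\frac m2\sum_l(z_l-a_l)^2\Big).
\]
By Plancherel's theorem, $u=m^d\int\langle u,g_w\rangle g_w\dd w$ for every $u\in L^2(\R^d)$. If $\|u\|=1$, then $\mathfrak h_u=m^d|\langle u,g_w\rangle|^2\dd w$ is a probability measure. Its two marginals are the law of $x$ under $|u|^2$ and the law of $\xi/m$ under $|\hat u|^2$, each convolved with a Gaussian of variance $1/(2m)$. Here $\hat u$ is the unitary Fourier transform. We say that unit vectors $u_m$ \emph{concentrate at} $(a,\xi)$ if these two laws tend to the point masses at $a$ and at $\xi$.

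\begin{proposition}\label{pr:packets}
Let $\Gamma=\Gamma(K,P)$, let $\Pi_m$ be the orthogonal projection of $L^2(\R^d)$ onto $1_K\PP_{mP}$, and let $m\to\infty$.
\begin{itemize}
\item[(a)] $\|g_w-\Pi_mg_w\|\le Ce^{-cm}$, uniformly for $w$ in a compact subset of $\Gamma$.
\item[(b)] If $a\in K$ and $\xi\cdot e>\delta(a,e)$ for some $e\in\R^d$, then $\|\Pi_mg_{(a,\xi)}\|\to0$.
\item[(c)] If the unit vectors $u_m$ concentrate at a point of $\Gamma$, then $\|\Pi_mu_m\|\to1$.
\item[(d)] $\int_\Gamma\dd w=|P|$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Lemma~\ref{le:V}(c), there are $\theta\in(0,1)$ and $0<2r<\eta$, uniform on the compact set, such that $\theta V(z)\ge|\xi\cdot y|+\eta|y|$ for $|z-a|\le2r$. In this ball we therefore have
\begin{equation}\label{eq:peak}
|f_w|e^{-m\theta V}\le\exp m\Big(-\eta|y|+\tfrac12|y|^2-\tfrac12|x-a|^2\Big)\le e^{-m|z-a|^2/2}.
\end{equation}
Let $0\le\chi\le1$ be a smooth cutoff supported in this ball and equal to one for $|z-a|\le r$. H\"ormander's theorem \cite[Theorem 4.4.2]{Ho}, with the psh weight $2m\theta V$, gives a solution of $\bar\partial\psi=f_w\bar\partial\chi$ such that
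\[
\int_{\C^d}|\psi|^2e^{-2m\theta V}(1+|z|^2)^{-2}\le\int_{\C^d}|f_w\bar\partial\chi|^2e^{-2m\theta V}\le Ce^{-mr^2}.
\]

The function $q=\chi f_w-\psi$ is entire. The mean value inequality and Lemma~\ref{le:V}(a) give $|q|\le C_m(1+|z|^2)e^{m\theta H}$, hence $|q|\le C_m'e^{mH}$ when $m$ is large. If an exponent $\alpha$ is not in $mP$, there is $t\in\R^d$ with $\alpha\cdot t>m\max_{\alpha'\in P}\alpha'\cdot t$. Since $P$ is a degree set, we may replace $t$ by its positive part. Cauchy's estimate on the polydiscs with radii $e^{st_l}$, $s\to\infty$, then shows that the coefficient of $z^\alpha$ vanishes. Thus $q\in\PP_{mP}$.

Choose $s<r/4$ so that $V\le r^2/64$ within distance $s$ of $K$. For $x\in K$, the $L^2$ norm of $\psi$ on the complex ball of center $x$ and radius $s$ is exponentially small. If $|x-a|\le r/2$, then $\psi=f_w-q$ is holomorphic in this ball, so $f_w(x)-q(x)$ is exponentially small. If $|x-a|>r/2$, then $|\chi f_w|\le e^{-mr^2/64}$ in the ball by \eqref{eq:peak}. In that case $q(x)$ is exponentially small by the mean value inequality, and so is $f_w(x)$. Finally, $f_w$ is exponentially small in $L^2(\R^d\setminus K)$.

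(b) Let $|e|=1$, and let $q\in\PP_{mP}$ have norm one in $L^2(K)$. Choose a small cube $Q\subset K$, centered at $a$ and with one side parallel to $e$. Choose also $0<t_0\le\eta$ such that
\[
V(x-\ii te)\le t(\xi\cdot e-\eta)\qquad(x\in Q,\ 0\le t\le t_0).
\]
By Lemma~\ref{le:V}(b), the entire function $q(z)\overline{f_w(\bar z)}$ is bounded at these points by
\[
Cm^d\exp\big(-m(\eta t+|x-a|^2)/2\big).
\]
Shift the integral over $Q$ to $Q-\ii t_0e$, by Cauchy's theorem in the variable along $e$. The shifted integral and the two lateral contributions are exponentially small, uniformly in $q$. So is the integral over $K\setminus Q$.

(c) Let $U\subset\Gamma$ be a compact neighborhood of the point. The reproducing formula gives
\[
\|u_m-\Pi_mu_m\|\le m^d\int_U\|g_w-\Pi_mg_w\|\dd w+\mathfrak h_{u_m}(\R^{2d}\setminus U)^{1/2},
\]
and both terms tend to zero.

(d) We have $\int\|\Pi_mg_w\|^2\dd w=m^{-d}\dim\PP_{mP}\to|P|$. By (a) and Fatou's lemma, $\int_\Gamma\dd w\le|P|$.

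For the converse, apply Lemma~\ref{le:layer} to $mP$, so as to obtain $Z$ with $\dim Z\ge(|P|-\varepsilon)m^d$. Let $\chi\in C_c^\infty(K)$ be equal to one at distance at least $\eta$ from $\partial K$. A unit vector $q\in1_KZ$ is exponentially close to $\chi q$, and $\|\nabla(\chi q)\|\le Cm$. By Chebyshev's inequality, there is $t$ such that $U=K\times\{|\xi|\le t\}$ satisfies $\mathfrak h_q(U)\ge1-\varepsilon$ for all such $q$ and all large $m$. Summing over an orthonormal basis of $1_KZ$, we get
\[
\int_U\|\Pi_mg_w\|^2\dd w\ge(1-\varepsilon)(|P|-\varepsilon).
\]
The fibers of $\Gamma$ are convex, so (b) applies at almost every point of $U\setminus\Gamma$. By dominated convergence, the upper limit of the left side is at most $\int_\Gamma\dd w$. Now let $\varepsilon\to0$.
\end{proof}

\section{Symbols of variable size}\label{sec:tools}

We now find a single orthonormal basis in which the projections onto all the $X^i$, the derivatives and the coefficients are almost block diagonal. The use of local Fourier bases follows the idea of locally Toeplitz and locally circulant approximations \cite{Tilli,Barb}.

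\subsection{Definition and main theorem}

Put $L=(d_n/c_n)^{1/(4d)}$, which tends to infinity by \textbf{A3}. Call a cell \emph{rich} if $m_K>L^2$. The other cells are negligible, since
\begin{equation}\label{eq:poor}
\sum_{m_K\le L^2}m_K^d\le(c_nd_n)^{1/2}=o(d_n).
\end{equation}
Let $h(x)$ be the minimum of $C_0$ and of the diameters of the cells containing $x$. Partition $\R^d$ into the maximal half-open dyadic cubes $Q$ whose side satisfies $\ell_Q\le L^{-1}\inf_Qh$. By maximality and \textbf{A1},
\begin{equation}\label{eq:side}
\ell_Q\le\frac{h_K}{L}\ \text{ if }Q\cap K\neq\emptyset,\qquad\quad\ell_Q\ge\frac{h_K}{2C_0L}\ \text{ if the dyadic parent of $Q$ lies in }K.
\end{equation}

The \emph{boxes} $B=Q\times(\xi_B+[0,2\pi/\ell_Q)^d)$, with $\xi_B\in(2\pi/\ell_Q)\mathbb Z^d$, partition $\R^{2d}$ and satisfy $\int_B\dd w=1$. The functions
\[
\varphi_B(x)=\ell_Q^{-d/2}\,1_Q(x)\,e^{\ii\xi_B\cdot x}
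\]
form an orthonormal basis of $L^2(\R^d)$. A \emph{step symbol} is a symbol $\kappa'$ that is constant on each box and vanishes on all but finitely many boxes. We set
\[
\Op(\kappa')=\sum_B\kappa'(B)\otimes\varphi_B\varphi_B^* .
\]
The map $\Op$ preserves sums, products, adjoints, Moore--Penrose inverses $(\cdot)^\dagger$ and the function $\nu$.

\begin{definition}
For s.u.\ sequences of operators $A_n$ and of symbols $\kappa_n$, we write $A_n\sim\kappa_n$ if there is an s.u.\ sequence of step symbols $\kappa_n'$ such that $\kappa_n\approx\kappa_n'$ and $A_n\approx\Op(\kappa_n')$.
\end{definition}

Zero-distributed corrections of rank $O(d_n)$ do not affect this relation. If $A_n\sim\kappa_n$ and $\tilde A_n\sim\kappa_n$, then $A_n\approx\tilde A_n$.

Let $\cI$ be a set of fields, which may depend on $n$. Let $\Pi_\cI$ be the orthogonal projection onto $X_\cI=\bigoplus_{i\in\cI}X^i$. Let $e_\cI(w)$ be the diagonal matrix whose $i$-th entry is one if $i\in\cI$ and $w\in\Gamma^i$, and zero otherwise. We omit $\cI$ when it contains all the fields. By Proposition~\ref{pr:packets}(d), \eqref{eq:dim} and \eqref{eq:faces},
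\begin{equation}\label{eq:count}
\dim X_\cI=\nu(e_\cI,0)+o(d_n).
\end{equation}
We say that $A_n$ and $\kappa_n$ are \emph{carried by} $\cI$ if $A_n=\Pi_\cI A_n\Pi_\cI$ and $\kappa_n=e_\cI\kappa_ne_\cI$. In that case $\kappa_n[w]$ denotes the principal submatrix of $\kappa_n(w)$ indexed by $\{i\in\cI:w\in\Gamma^i\}$.

Finally, let $\Xi_0=e$. For $l\ge1$, let $\Xi_l(w)$ be the diagonal matrix whose $i$-th entry is $\xi_l/k_K$ if $w\in\Gamma_K$ for a cell $K$ of field $i$, and zero otherwise.

\begin{theorem}\label{th:main}
Assume \textbf{A1}--\textbf{A3}.
\begin{itemize}
\item[\textbf{VS1}] If $A_n\sim\kappa_n$, and both are Hermitian and carried by $\cI$, then for every $F\in C_c(\R)$
\[
\sum_{j=1}^{\dim X_\cI}F(\lambda_j(A_n))=\int\tr F(\kappa_n[w])\dd w+o(d_n).
\]
\item[\textbf{VS2}] If $A_n\sim\kappa_n$ and $\tilde A_n\sim\tilde\kappa_n$, then $A_n^*\sim\kappa_n^*$, $A_n\tilde A_n\sim\kappa_n\tilde\kappa_n$, and $A_n+\alpha\tilde A_n\sim\kappa_n+\alpha\tilde\kappa_n$ for $\alpha\in\C$.
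\item[\textbf{VS3}] Let $A_n\sim\kappa_n$, both carried by $\cI$. Then $A_n^\dagger\sim\kappa_n^\dagger$, provided that
\begin{equation}\label{eq:sv}
\lim_{t\downarrow0}\limsup_n\frac{\nu(e_\cI,0)-\nu(\kappa_n,t)}{d_n}=0 .
\end{equation}
\item[\textbf{VS4}] The Galerkin matrix $A_n$ of \eqref{eq:form} satisfies
\[
A_n\sim\sum_{l,l'=0}^d\Xi_l\,a_n^{ll'}(x)\,\Xi_{l'} .
\]
\end{itemize}
\end{theorem}

Formula \eqref{eq:intro} is the combination of \textbf{VS1} and \textbf{VS4}. The singular values of non-Hermitian or rectangular blocks are obtained by applying \textbf{VS1} to $A_n^*A_n$. Condition \eqref{eq:sv} says that $\kappa_n[w]$ has few small singular values. It replaces the invertibility almost everywhere required in the GLT theory.

\subsection{Projections and derivatives}

For a rich cell $K$, let $\mathcal B_K$ be the set of boxes $B\subset\Gamma_K$ whose cube has its dyadic parent in $K$. Let $e'\le e$ be the diagonal step symbol whose $i$-th entry is the indicator of the union of these boxes, over the rich cells of field $i$. Put $e_\cI'=e'e_\cI$, which is again a step symbol.

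\begin{lemma}\label{le:proj}
We have $\nu(e_\cI-e_\cI',0)=o(d_n)$ and $\|\Pi_\cI-\Op(e_\cI')\|_F^2=o(d_n)$. In particular, $\Pi_\cI\sim e_\cI$.
\end{lemma}

\begin{proof}
Let $\Pi_K$ be the projection onto the polynomials of the cell $K$. We claim that there is a sequence $\varepsilon_n\to0$ such that every rich cell satisfies
\begin{equation}\label{eq:claim}
|P_K|-\varepsilon_nm_K^d\le\sum_{B\in\mathcal B_K}\|\Pi_K\varphi_B\|^2\le\#\mathcal B_K\le|P_K| .
\end{equation}
The second inequality is clear, and the third follows from Proposition~\ref{pr:packets}(d).

Suppose that the first fails, with a fixed $\varepsilon$ in place of $\varepsilon_n$, along a sequence of rich cells with degrees $m=m_K$. After passing to a subsequence, the reference cell $\widehat K$ is fixed and $P_K/m$ converges in the Hausdorff distance to a compact convex set $P$. Then $|P_K|/m^d\to|P|$, so $|P|\ge\varepsilon$ and $P$ is a degree set.

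Fix $\theta\in(0,1)$. Reflection in the coordinate hyperplanes turns degree sets into convex bodies with $0$ in their interior. Comparing their support functions shows that $\theta mP\subset P_K$ eventually. Fix also a compact set $U\subset\Gamma(\widehat K,\theta P)$, and consider the map
\[
\Psi(x,\xi)=\big(\Phi_K^{-1}x,\ (\Phi_K')^T\xi/m\big),
\]
which multiplies volumes by $m^{-d}$. At least $m^d\int_U\dd w$ boxes meet $\Psi^{-1}(U)$. By \eqref{eq:side}, the parents of their cubes eventually lie in $K$, and
\[
\diam\Psi(B)\le C(1/L+L/m)\le2C/L .
\]
Hence these boxes eventually belong to $\mathcal B_K$.

The squared Fourier transform of $\varphi_B$ has mass $O(1/(R\ell_Q))$ outside $|\xi-\xi_B|\le R$. For $R=\eta m/h_K$, with $\eta>0$ fixed, this is $O(1/(\eta L))$. Thus, for any sequence of such boxes, the normalized functions $\varphi_B\circ\Phi_K$ have a subsequence that concentrates at a point of $U$. By Proposition~\ref{pr:packets}(c) for $(\widehat K,\theta P)$, we get $\|\Pi_K\varphi_B\|\to1$ uniformly over these boxes. It follows that
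\[
\liminf m^{-d}\sum_{B\in\mathcal B_K}\|\Pi_K\varphi_B\|^2\ge\int_U\dd w .
\]
By Proposition~\ref{pr:packets}(d), the right side can be made arbitrarily close to $|P|$. This contradiction proves \eqref{eq:claim}.

Let $E_K=\sum_{B\in\mathcal B_K}\varphi_B\varphi_B^*$. By \eqref{eq:dim} and \eqref{eq:claim},
\[
\|\Pi_K-E_K\|_F^2=\dim\PP_{P_K}+\#\mathcal B_K-2\sum_{B\in\mathcal B_K}\|\Pi_K\varphi_B\|^2\le d(m_K+1)^{d-1}+2\varepsilon_nm_K^d .
\]
Different cells act on orthogonal subspaces. We sum this bound, and the bound $|P_K|-\#\mathcal B_K\le\varepsilon_nm_K^d$, over the rich cells. Together with \textbf{A2}, \eqref{eq:faces} and \eqref{eq:poor}, this gives both assertions.
\end{proof}

\begin{lemma}\label{le:der}
For $1\le l\le d$ we have $D_l\Pi\sim\Xi_l$.
\end{lemma}

\begin{proof}
We first check that both sides are s.u. For $D_l\Pi$ this follows from Lemma~\ref{le:layer} on the rich cells, from \textbf{A1}--\textbf{A2}, and from \eqref{eq:poor}. For $\Xi_l$, note that $\Gamma(\widehat K,P_K)$ is contained in the dilation by $m_K$ of $\Gamma(\widehat K,[0,1]^d)$, which has finite measure. Hence
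\begin{equation}\label{eq:tail}
|\Gamma_K\cap\{|\xi|>tm_K/h_K\}|\le\varepsilon(t)\,m_K^d,\qquad\varepsilon(t)\to0\ \text{ as }t\to\infty,
\end{equation}
uniformly in $K$. So $\Xi_l$ is s.u.

Let $\Xi_l'$ be the step symbol obtained from $\Xi_le'$ by replacing $\xi$ with $\xi_B$ on each box. By \eqref{eq:side}, $\|\Xi_le'-\Xi_l'\|\le C/L$ everywhere. By Lemma~\ref{le:proj}, $\Xi_l'\approx\Xi_l$, and $\Xi_l'$ is s.u.

We next show that $R_n=\Op(e')D_l\Pi-\Op(\Xi_l')\Pi$ has rank $o(d_n)$. For $B\in\mathcal B_K$, the corresponding row of $R_n$ is the functional
\[
u\mapsto k_K^{-1}\big(\langle-\ii\partial_lu,\varphi_B\rangle-\xi_{B,l}\langle u,\varphi_B\rangle\big)
\]
on the polynomials of $K$. Integration by parts turns it into an integral over the two faces of $Q$ normal to the $l$-th axis. On these faces $e^{\ii\xi_{B,l}x_l}=1$. The row therefore depends only on $Q$ and on the other $d-1$ components of $\xi_B$.

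Fix $t\ge2$. By \eqref{eq:side}, the boxes of $\mathcal B_K$ with $|\xi_B|\le tm_K/h_K$ give at most
\[
CL^d(tm_K/L)^{d-1}\le Ct^{d-1}m_K^d/L
\]
distinct rows. For large $n$, the remaining boxes number at most $\varepsilon(t-1)m_K^d$, by \eqref{eq:tail}. Sum over $K$, let $n\to\infty$, and then let $t\to\infty$. This gives $\nu(R_n,0)=o(d_n)$.

Since $D_l$ maps $X_n$ into itself, Lemma~\ref{le:proj} now yields
\[
D_l\Pi=\Pi D_l\Pi\approx\Op(e')D_l\Pi\approx\Op(\Xi_l')\Pi\approx\Op(\Xi_l')\Op(e')=\Op(\Xi_l').
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Property \textbf{VS2} follows from \eqref{eq:weyl} and from the algebraic properties of $\Op$.

For \textbf{VS1}, replace $\kappa_n'$ by its Hermitian part. Let $F$ be as in \eqref{eq:trace}, with $F(0)=0$. Then $\tr F(\Op(\kappa_n'))=\int\tr F(\kappa_n')\dd w$. Apply \eqref{eq:trace} to $A_n$ and $\Op(\kappa_n')$, and pointwise to $\kappa_n$ and $\kappa_n'$. For every $t>0$ we obtain
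\[
\Big|\tr F(A_n)-\int\tr F(\kappa_n)\dd w\Big|\le Ctd_n+o(d_n).
\]
This proves the formula for such $F$. By \eqref{eq:count} it also holds for constants, and hence for all $F\in C^1_c(\R)$. Uniform approximation extends it to $C_c(\R)$.

For \textbf{VS3}, Lemma~\ref{le:proj} allows us to replace $\kappa_n'$ by $e_\cI'\kappa_n'e_\cI'$. Let $(X,E)$ be any of the pairs
\[
(A_n,\Pi_\cI),\qquad(\Op(\kappa_n'),\Op(e_\cI')),\qquad(\kappa_n',e_\cI'),\qquad(\kappa_n,e_\cI).
\]
Then $X=EXE$. By \eqref{eq:weyl}, \eqref{eq:count} and Lemma~\ref{le:proj}, for every $t>0$,
\[
\nu(E,0)-\nu(X,t)\le\nu(e_\cI,0)-\nu(\kappa_n,3t)+o(d_n).
\]
The left side bounds $\nu(X^\dagger,1/t)$. It also bounds the ranks of $E-XX^\dagger$ and of $E-X^\dagger X$. By \eqref{eq:sv}, $X^\dagger$ is therefore s.u., and $XX^\dagger\approx X^\dagger X\approx E$. Now let $(X,E)$ and $(Y,E')$ be the first two pairs, or the last two. Then
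\[
X^\dagger=X^\dagger E\approx X^\dagger E'\approx X^\dagger YY^\dagger\approx X^\dagger XY^\dagger\approx E'Y^\dagger=Y^\dagger .
\]
Thus $(\kappa_n')^\dagger$ is the required step symbol.

For \textbf{VS4}, we may take $Y_n=X_n$ and $r_n=0$, at the cost of a correction of rank $o(d_n)$. Then
\[
A_n=\sum_{l,l'}(D_l\Pi)^*a_n^{ll'}D_{l'}\Pi .
\]
Let $a$ be one of the coefficients, and let $a'$ be obtained by freezing it on each cube $Q$. Since $\ell_Q\le C_0/L$, we have $\sup_x\|a(x)-a'(x)\|\to0$. Moreover, $a'\Op(\kappa')=\Op(a'\kappa')$ for every step symbol. Lemmas~\ref{le:proj} and~\ref{le:der} give $aD_{l'}\Pi\sim a\Xi_{l'}$, and \textbf{VS2} concludes the proof.
\end{proof}

\section{Spectral analysis}\label{sec:spectr}

We begin with \eqref{eq:NS} on a bounded domain $\Omega\subset\R^d$, $d=2,3$, which need not be elongated. We then turn to pipes and to the accuracy of the discrete eigenvalues.

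\subsection{The blocks and the coefficient matrix}

The fields are the $d$ velocity components and the pressure, with phase domains $\Gamma^1,\dots,\Gamma^d$ and $\Gamma^p$. Their meshes of $\Omega$ may be staggered or coincide. The density $\rho>0$ is constant, and $\mu$ is continuous and positive on $\overline\Omega$. With explicit convection, the symmetric form of the coefficient matrix and its sign-reversed Schur complement are
\[
\mathcal A=\begin{bmatrix}N&G\\G^*&E\end{bmatrix},\qquad S=G^*N^{-1}G-E .
\]
Up to face terms, $N$ and $G$ represent the forms
\[
\int\Big(\frac{\rho}{\Delta t}\,\mathbf u\cdot\overline{\mathbf v}+\mu\nabla\mathbf u:\nabla\overline{\mathbf v}\Big)\dd x\qquad\text{and}\qquad\int\nabla p\cdot\overline{\mathbf v}\dd x,
\]
with cellwise derivatives. The Hermitian block $E$ penalizes the pressure jumps. We assume that $N$ is Hermitian positive definite, as in a coercive symmetric interior penalty method.

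We use the common scale $k=\max_Km_K/h_K$. Besides \textbf{A1}--\textbf{A3}, we assume that the finest resolution is comparable to the mean one, that is,
\begin{equation}\label{eq:res}
k^d=O(d_n).
\end{equation}
The time step is arbitrary. Put $\sigma=\rho/(k^2\Delta t)$ and $\hat\xi=\xi/k$, and scale the blocks by
\[
\hat N=\frac{N}{(1+\sigma)k^2},\qquad\hat G=\frac Gk,\qquad\hat E=(1+\sigma)E .
\]
Let $\hat{\mathcal A}$ be the matrix with these blocks. Its sign-reversed Schur complement is $\hat S=(1+\sigma)S$. By \textbf{VS4},
\begin{equation}\label{eq:symA}
\hat{\mathcal A}\sim e\begin{bmatrix}\mathscr N I_d&\ii\hat\xi\\-\ii\hat\xi^{\,T}&0\end{bmatrix}e,\qquad\mathscr N=\frac{\sigma+\mu(x)|\hat\xi|^2}{1+\sigma},
\end{equation}
and the same holds block by block. Property \textbf{VS1} gives the eigenvalue distributions of $\hat N$ and of $\hat{\mathcal A}$. The fluxes and the penalties leave no trace in the symbol, and the meshes and degrees enter through $e$.

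\subsection{The Schur complement}

Define the pressure symbol and the volume not covered by the velocity as
\[
\mathscr S=\frac{1_{\Gamma^p}}{\mathscr N}\sum_{l=1}^d\hat\xi_l^{\,2}\,1_{\Gamma^l},\qquad\qquad z_n=\frac{|\Gamma^p\setminus(\Gamma^1\cup\dots\cup\Gamma^d)|}{(2\pi)^d}.
\]
We also consider the Least Squares Commutator approximation of $S^{-1}$ \cite{LSC}, namely
\[
W=(G^*G)^\dagger G^*NG\,(G^*G)^\dagger .
\]

\begin{theorem}\label{th:schur}
Assume \textbf{A1}--\textbf{A3} and \eqref{eq:res}.
\begin{itemize}
\item[(a)] For every $F\in C_c(\R)$, $\ \sum_jF(\lambda_j(\hat S))=\int_{\Gamma^p}F(\mathscr S)\dd w+o(d_n)$.
\item[(b)] $\displaystyle\lim_{t\downarrow0}\limsup_n\frac1{d_n}\big|\#\{j:|\lambda_j(\hat S)|\le t\}-z_n\big|=0$.
\item[(c)] If $z_n=o(d_n)$, then for every $t>0$ only $o(d_n)$ eigenvalues of $WS$ lie outside $[1-t,1+t]$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:tail} and \eqref{eq:res}, the part of each phase domain where $|\hat\xi|>R$ or $\min_l|\hat\xi_l|<\eta$ has measure at most
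\begin{equation}\label{eq:small}
C\big(\varepsilon(R)+\eta R^{d-1}\big)d_n .
\end{equation}
Since $\mathscr N\ge\min(1,\mu|\hat\xi|^2)$, the symbol of $\hat N$ satisfies \eqref{eq:sv} on the velocity fields. By \eqref{eq:symA}, \textbf{VS2} and \textbf{VS3}, we get $\hat S\sim\mathscr S$. Then \textbf{VS1} gives (a).

On $\Gamma^p\cap\Gamma^l$ we have $\mathscr S\ge\hat\xi_l^{\,2}/\max(1,\mu|\hat\xi|^2)$. On the part of $\Gamma^p$ outside all the $\Gamma^l$ we have $\mathscr S=0$. Bound the indicator of $[-t,t]$ above and below by continuous functions that equal one at $0$ and are supported in $[-2t,2t]$. Then (b) follows from (a) and \eqref{eq:small}.

If $z_n=o(d_n)$, then \eqref{eq:small} shows that the symbol $\mathscr N\mathscr S$ of $\hat G^*\hat G$ satisfies \eqref{eq:sv} on the pressure field. Hence $\hat W=W/(1+\sigma)\sim\mathscr S^\dagger$. As $\mathscr S$ is s.u., the symbol $\mathscr S^\dagger$ satisfies \eqref{eq:sv} too, and so $\hat W^\dagger\approx\hat S$. The matrix $\hat W$ is positive semidefinite and its square root is s.u. Therefore
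\[
\hat W^{1/2}\hat S\hat W^{1/2}\approx\hat W\hat W^\dagger\approx\Pi_{\{p\}} .
\]
The Hermitian matrix on the left has the same eigenvalues as $WS$, which proves (c).
\end{proof}

\begin{remark}
We have $z_n=0$ when the fields share their cells and maps, and the velocity degree sets contain the pressure ones. Staggering changes this. Keep the meshes fixed and use the degree sets $mP_K$, with $m\to\infty$. Suppose that a convex pressure cell $K$ has a boundary point $x_0$ that lies inside a cell of each velocity mesh. Let $f$ be a nonconstant real affine function with $f(\overline K)\subset[-1,1]$ and $f(x_0)=1$. The competitor $c\,J\circ f$ shows that the pressure metric is at least $cm|\nabla f\cdot y|(1-f(x)^2)^{-1/2}$. So the pressure fibers are unbounded as $x\to x_0$, while the velocity fibers stay bounded. By homogeneity in $m$, the ratio $z_n/d_n$ has a positive limit.
\end{remark}

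\subsection{Pipes with variable transversal degrees}

We now consider the model of \cite{MSST}, which keeps only the axial velocity and a pressure that is constant on each section. Let the pipe be $(0,1)\times\omega$, where $\omega\subset\R^d$ is a cell and $d=1,2$, and let $\mu$ be constant. There are $n\to\infty$ velocity elements of length $\Delta x$, except possibly the two end ones, and $\Delta t=c\Delta x$.

The axial degree $n_x$ is fixed. On element $i$ the transversal degree set is $t_imP$, and the velocity vanishes on the wall. Here $P$ is a fixed degree set and $m=m(n)\to\infty$ at any rate. The numbers $t_i=t_i(n)\in(0,1]$ are subject only to $\liminf_nn^{-1}\sum_it_i^d>0$.

In orthonormal axial bases, the one-dimensional symmetric interior penalty matrix, with penalty $\alpha_0/\Delta x$, is $\Delta x^{-2}T_n(\mathscr L)$ up to boundary corrections. Here $T_n(\mathscr L)$ is the block tridiagonal Toeplitz matrix generated by a Hermitian trigonometric polynomial $\mathscr L$ of size $n_x+1$. Put
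\[
k^2=\Delta x^{-2}+m^2,\qquad\beta_n=\frac{m^2}{k^2},\qquad\tau(x,\xi)=\max_{y\neq0}\frac{\xi\cdot y}{\delta(x,y)},
\]
where $x\in\omega$ and $\delta$ is the metric of $(\omega,P)$. Let $R_{n,r}(t)$ be the number of maximal runs of exactly $r$ consecutive indices $i$ with $t_i>t$.

\begin{theorem}\label{th:pipe}
For every $F\in C_c(\R)$, the velocity block $N$ satisfies
\[
\sum_jF\Big(\frac{\lambda_j(N)}{\mu k^2}\Big)=m^d\int_{\Gamma(\omega,P)}\sum_{r\ge1}R_{n,r}(\tau(w))\,\tr F\big((1-\beta_n)T_r(\mathscr L)+\beta_n|\xi|^2I\big)\dd w+o(nm^d).
\]
The same formula holds with the symmetric saddle point matrix in place of $N$.
\end{theorem}

\begin{proof}
Treat the coefficient of each axial basis function as a field with the single cell $\omega$. Then $s_n=(n_x+1)n$, the size $d_n$ is comparable to $nm^d$, and \textbf{A1}--\textbf{A3} hold. The end elements give a correction of rank $O(m^d)$. The scaled mass term has norm $\rho/(\mu k^2\Delta t)\to0$. Up to these corrections, $N/(\mu k^2)$ has the form \eqref{eq:form} with
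\[
a^{00}=(1-\beta_n)T_n(\mathscr L),\qquad a^{ll}=I\quad(1\le l\le d),
\]
and with the other coefficients equal to zero.

The fields of element $i$ are present at $(x,m\xi)$ exactly when $t_i>\tau(x,\xi)$. Since $T_n(\mathscr L)$ is block tridiagonal, the corresponding principal submatrix is a direct sum, with one copy of $T_r(\mathscr L)$ for each run of length $r$. The formula now follows from \textbf{VS4} and \textbf{VS1}. The pressure adds only $O(n)=o(d_n)$ rows and columns, so the last assertion follows by interlacing.
\end{proof}

\begin{remark}
Let $\beta_n\to\beta$. If all $t_i=1$, the block Szeg\H{o} theorem \cite{BGS} gives the spectral symbol $(1-\beta)\mathscr L(\theta)+\beta|\xi|^2I$ on $[-\pi,\pi]\times\Gamma(\omega,P)$. For $\beta=0$ the transversal diffusion disappears, as it does at fixed degree in \cite{MSST}.

For $\beta<1$, the order of the degrees matters and not only their histogram. Compare $(t_i)=(1,\frac12,1,\frac12,\dots)$ with the same values sorted. On the region $\frac12\le\tau<1$, the first pattern has about $n/2$ runs of length one, and the second has a single run of length about $n/2$. Now $T_1(\mathscr L)$ is the mean of the nonconstant function $\mathscr L$. By the strict convexity of $X\mapsto\tr e^{-X}$, the two limit distributions differ.
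\end{remark}

\subsection{Reliable eigenvalues}

A symbol can be compared with Weyl's law to measure the accuracy of discrete eigenvalues, as done at fixed degree in \cite{Bi}. Fix a partition of $\Omega\subset\R^d$, up to a null set, into finitely many convex cells. Use the total degree sets $t_KmP_{\rm tot}$, with fixed $t_K>0$ and $m\to\infty$. Let $\lambda_j$ be the Dirichlet eigenvalues of $-\Delta$ in $\Omega$. Let $\lambda_{j,m}$ be their Galerkin approximations in the piecewise polynomials that belong to $H_0^1(\Omega)$. Both are listed in increasing order.

\begin{theorem}\label{th:trust}
Let $r_*=\min_K2t_K/\diam K$. Let $j=j(m)$ be at most the dimension of the discrete space, and suppose that $\lambda_j/m^2\to r^2$ with $0<r<\infty$. Then
\[
\lambda_{j,m}/\lambda_j\to1\quad\text{if }r<r_*,\qquad\qquad\liminf\lambda_{j,m}/\lambda_j>1\quad\text{if }r>r_* .
\]
\end{theorem}

\begin{proof}
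Let $\Gamma=\bigcup_K\Gamma(K,t_KP_{\rm tot})$, and define the continuous functions
\[
\mathcal W(s)=\int_{\Gamma\cap\{|\xi|<s\}}\dd w,\qquad\mathcal W_0(s)=\int_{\Omega\times\{|\xi|<s\}}\dd w .
\]
By Theorem~\ref{th:main}, the number of discrete eigenvalues below $s^2m^2$ is $m^d(\mathcal W(s)+o(1))$. By Weyl's law, $j/m^d\to\mathcal W_0(r)$.

For a unit vector $y$, there is an affine function $f$ with gradient $2y/\diam K$ that maps $\overline K$ into $[-1,1]$. The competitor $t_KJ\circ f$ gives $\delta(x,y)\ge2t_K/\diam K$ on $K$. Hence $\mathcal W=\mathcal W_0$ on $[0,r_*]$.

If $r>r_*$, some cell $K$ contains a segment $[x-y,x+y]$ with $r|y|>t_K$. The maximum principle on the complex line through this segment gives $V(x+\zeta y)\le t_KJ(\zeta)$, so $\delta(x,y)\le t_K<r|y|$. By continuity, a nonempty open subset of $K\times\{|\xi|<r\}$ misses $\Gamma$. Hence $\mathcal W(r)<\mathcal W_0(r)$.

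For $r<s<r_*$ we have $\mathcal W(s)>\mathcal W_0(r)$, so eventually $\lambda_j\le\lambda_{j,m}\le s^2m^2$. Letting $s\downarrow r$ proves the first assertion. For $r>r_*$ there is $s>r$ with $\mathcal W(s)<\mathcal W_0(r)$, so eventually $\lambda_{j,m}\ge s^2m^2$. This proves the second.
\end{proof}

\begin{remark}
Let $v_d$ be the volume of the unit ball. The reliable fraction of the ordered spectrum is
\[
\frac{d!\,v_d\,|\Omega|\,r_*^d}{(2\pi)^d\sum_Kt_K^d}\le\frac{d!\,v_d^2}{(2\pi)^d},
\]
where we used the isodiametric inequality on each cell. Equality holds for a single ball. The upper bound is $2/\pi$ for $d=1$, in agreement with \cite{WT}. It is $1/2$ for $d=2$ and $4/(3\pi)$ for $d=3$. A mesh of congruent equilateral triangles with equal degrees gives $\sqrt3/(2\pi)$.
\end{remark}

\section{Conclusion and perspectives}\label{sec:concl}

Under \textbf{A1}--\textbf{A3}, variable-degree Galerkin matrices admit a symbol calculus with the algebraic rules of the GLT class. The differential operator determines the entries of the symbol, while the cells and the degrees determine which rows and columns are present at each point of phase space. This gives the distributions of the Navier--Stokes matrices and Schur complements in two and three dimensions, a formula for pipes with irregular degree profiles, and a sharp resolution threshold on convex cells.

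Several questions are not settled here. The theory does not cover irregular degree patterns with a bounded average number of unknowns per cell, where the face terms are no longer negligible. Like any distribution result, it ignores $o(d_n)$ eigenvalues. It therefore gives no bound on iteration counts, and it does not describe the small Schur complement of the pipe model. Estimates for these outliers, and the eigenvalues of the non-Hermitian matrices produced by implicit convection, are natural next steps.

\end{document}
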